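\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usetikzlibrary{automata,positioning,arrows}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\DFACON}{\textsc{DFA-Con}}
\newcommand{\DHC}{\textsc{Directed Hamiltonian Cycle}}

\title{Learning DFAs from Examples:\\
A Short Proof for Binary Alphabets via Hamiltonian Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in learning theory is to find a small deterministic finite
automaton (DFA) that accepts a given finite set $P$ of words and rejects
another finite set $N$. Deciding whether $k$ states suffice is \NP-complete
even over a binary alphabet. Lingg, de Oliveira Oliveira and Wolf found errors
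in two published proofs of this fact and gave a correct reduction from a
variant of 3SAT. We give a simpler proof, by a reduction from the directed
Hamiltonian cycle problem. The states of the automaton are the vertices of the
graph: one letter runs through them in numerical order, and the other traces
the Hamiltonian cycle. The reduction has no gadgets, uses only two positive
examples, and is verified by applying one pigeonhole argument to each letter.
\end{abstract}

\noindent\textbf{Keywords:} DFA Consistency, NP-Completeness, Hamiltonian Cycles

\section{Introduction}

An instance of the \emph{DFA-consistency problem} (\DFACON) consists of a set
$P$ of positive examples, a set $N$ of negative examples, and a bound $k$. It
asks whether some DFA with at most $k$ states classifies all examples
correctly. The problem is a standard starting point for the complexity theory
of grammatical inference (see \citealp{Higuera10}), and its \NP-completeness
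over two letters is usually attributed to \citet{Gold78} and
\citet{Angluin78}.

\citet{LOW22} pointed out that these two papers deal with Mealy machines, which
may need fewer states than DFAs. They also gave counterexamples to the DFA
versions of Gold's reduction in \citet{Higuera10} and \citet{FHV15}, and proved
the theorem by a new adaptation of that reduction. Theirs is the simplest
earlier proof we know. The theorem also follows from the inapproximability
results of \citet{PW93} and \citet{CLN14}, and from a recent reduction from
graph coloring by \citet{DYS26}. These three works prove stronger statements by
more elaborate constructions.

We keep two devices from the construction of \citet{LOW22}, which goes back to
\citet{Gold78}. Powers of the letter $a$ force the $a$-transitions to form a
cycle through all states, and negative examples of the form $a^iba^{\ell}$
forbid individual $b$-transitions. Our contribution is to apply the first
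device to the letter $b$ as well. The $b$-transitions must then form a cycle
through all states while avoiding any prescribed set of pairs. This is exactly
the Hamiltonian cycle problem, so no formula has to be encoded. To our
knowledge, this reduction has not appeared before.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains
the complete proof. In Section~\ref{sec:compare} we compare it with the two
closest earlier proofs.

\section{Preliminaries}
\label{sec:prelim}

We write $\Sigma^*$ for the set of words over an alphabet $\Sigma$, and $c^i$
for the word consisting of $i$ copies of the letter $c$. A DFA
$A=(Q,\Sigma,\delta,s_0,F)$ has a finite state set $Q$, a total transition
function $\delta\colon Q\times\Sigma\to Q$, an initial state $s_0$, and a set
$F\subseteq Q$ of accepting states. The function $\delta$ is extended to words
as usual. A word $w$ \emph{leads to} the state $\delta(s_0,w)$. It is
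\emph{accepted} if this state lies in $F$, and \emph{rejected} otherwise. We
call $A$ \emph{consistent} with $P$ and $N$ if it accepts every word of $P$ and
rejects every word of $N$.

\begin{definition}[\DFACON]\ \\
Input: Disjoint finite sets $P,N\subseteq\Sigma^*$ and an integer $k$.\\
Question: Is some DFA over $\Sigma$ with at most $k$ states consistent with $P$
and $N$?
\end{definition}

The only result we use without proof is that the following problem is
\NP-complete \citep{Karp72}.

\begin{definition}[\DHC]\ \\
Input: A directed graph $G=(V,E)$ with at least two vertices.\\
Question: Does $G$ have a \emph{Hamiltonian cycle}, that is, a directed cycle
that visits every vertex exactly once?
\end{definition}

\section{Main Result}
\label{sec:main}

We prove the theorem of \citet{LOW22}, with an additional bound on the number
of positive examples.

\begin{theorem}
\label{thm:main}
\DFACON{} over the alphabet $\{a,b\}$ is \NP-complete. This remains true for
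instances with $|P|=2$.
\end{theorem}

Membership in \NP{} is routine. If the words of $P$ have total length $\ell$,
then the prefix tree of $P$ together with a rejecting sink is a consistent DFA
with at most $\ell+2$ states. It therefore suffices to guess a DFA with at most
$\min(k,\ell+2)$ states and run it on all examples.

For hardness, we reduce from \DHC. Given a directed graph $G=(V,E)$ with
$V=\{0,\dots,n-1\}$ and $n\ge 2$, put $k=n$ and
\begin{align*}
P&=\{a^n,\ b^n\},\\
N&=\{a^i,\ b^i \mid 0<i<n\}\ \cup\
   \{a^i\,b\,a^{n-j}\mid i,j\in V,\ (i,j)\notin E\}.
\end{align*}
The words of the last set contain both letters, so $P$ and $N$ are disjoint.
There are $\mathcal{O}(n^2)$ examples, each of length at most $2n$, so the
instance can be written down in polynomial time. We claim that $G$ has a
Hamiltonian cycle if and only if some DFA with at most $n$ states is consistent
with $P$ and $N$.

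First we observe that the powers of a letter force its transitions to form a
single cycle through all states.

\begin{lemma}
\label{lem:cycle}
Let $c$ be a letter, and let $A$ be a DFA with at most $n$ states that accepts
$c^n$ and rejects $c^i$ for $0<i<n$. Put $q_i=\delta(s_0,c^i)$. Then
$q_0,\dots,q_{n-1}$ are pairwise distinct, hence are all the states of $A$, and
$q_n=q_0$.
\end{lemma}

\begin{proof}
Suppose that $q_i=q_j$ with $0\le i<j\le n$. Then $c^ic^{n-j}$ leads to the
same state as $c^jc^{n-j}=c^n$, so it is accepted. Being shorter than $c^n$, it
must be empty, that is, $i=0$ and $j=n$. Thus $q_0=q_n$ is the only possible
repetition among $q_0,\dots,q_n$, and it occurs by the pigeonhole principle.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,auto,node distance=2.3cm,semithick]
  \node[state,initial,accepting] (0) {$0$};
  \node[state] (1) [right of=0] {$1$};
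  \node[state] (2) [right of=1] {$2$};
  \node[state] (3) [right of=2] {$3$};
  \path (0) edge node {$a$} (1)
        (1) edge node {$a$} (2)
        (2) edge node {$a$} (3)
        (0) edge[bend left=45] node {$b$} (2)
        (2) edge[bend left=30] node {$b$} (1)
        (1) edge[bend left=45] node {$b$} (3)
        (3) edge[bend left=45] node {$a,b$} (0);
\end{tikzpicture}
\caption{The DFA for the Hamiltonian cycle $0\to2\to1\to3\to0$.}
\label{fig:dfa}
\end{figure}

Suppose that $G$ has a Hamiltonian cycle, and let $\pi(i)$ be the successor of
the vertex $i$ on it. Take $V$ as the state set, let $0$ be the initial and the
only accepting state, and set
\[
\delta(i,a)=(i+1)\bmod n,\qquad \delta(i,b)=\pi(i)
\]
(see Figure~\ref{fig:dfa}). Each letter permutes the states in one cycle of
length $n$. Hence $a^n$ and $b^n$ are accepted, while $a^i$ and $b^i$ are
rejected for $0<i<n$. For $i,j\in V$, the word $a^iba^{n-j}$ leads to
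$(\pi(i)-j)\bmod n$. It is therefore accepted only if $j=\pi(i)$, and then
$(i,j)\in E$. So this DFA is consistent with $P$ and $N$.

Conversely, let $A$ be a consistent DFA with at most $n$ states. By
Lemma~\ref{lem:cycle} for the letter $a$, we can name its states $0,\dots,n-1$
so that $a^i$ leads to state $i$. If $\delta(i,b)=j$, then $a^ib$ and $a^j$
lead to the same state, and hence so do $a^iba^{n-j}$ and $a^n$. Thus
$a^iba^{n-j}$ is accepted, which forces $(i,j)\in E$. In other words, every
$b$-transition is an edge of $G$. By Lemma~\ref{lem:cycle} for the letter $b$,
the $b$-transitions form a cycle through all $n$ states. This is a Hamiltonian
cycle of $G$, and Theorem~\ref{thm:main} is proved.\qed

\section{Comparison with Earlier Proofs for $|\Sigma|=2$}
\label{sec:compare}

We now describe which steps of the two closest earlier proofs are no longer
needed.

\subsection*{Reduction from Satisfiability (\citealp{LOW22})}

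This reduction starts from a 3CNF formula in which each clause is entirely
positive or entirely negative. The cycle of $a$-transitions is divided into
clause states and variable states, and the letter $b$ has a different meaning
on each part. At a clause state it selects a variable of the clause, and at a
variable state it records a truth value. The two choices are linked by words
$a^ibb$, which go into $P$ or $N$ according to the sign of the $i$-th clause.
After the cycle argument, the correctness proof must translate between
assignments and transitions in both directions, for both kinds of states and
both kinds of clauses.

Lemma~\ref{lem:cycle} is essentially their cycle argument, and our words
$a^iba^{n-j}$ play the same role as their words $a^iba^{k-r}$. The rest of
their construction is replaced by the powers of $b$, which need no new
argument. There is one kind of state, only one family of examples depends on
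the edges of the graph, and the $b$-transitions are themselves the solution.
The number of positive examples, which grows with the formula in their
reduction, drops to two.

\subsection*{Reduction from Graph Coloring (\citealp{DYS26})}

This reduction builds on one of \citet{Zhang20} for unbounded alphabets.
Vertices and edges are written in binary and separated by a long block of
zeros. In a consistent DFA, these blocks produce long chains of states, and
each chain corresponds to a color. The proof bounds the number of auxiliary
states that read the binary codes, chooses the block length to exceed this
bound, and then counts disjoint chains.

Our reduction needs no binary codes, padding or auxiliary states, because a
consistent DFA within the bound has exactly one state per vertex. In return for
the extra work, \citet{DYS26} obtain hardness for prefix-closed samples, which
our reduction does not give.

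\end{document}
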